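# Undecidability of Wasserstein Chance-Constrained Optimization with Unbounded Integer Decisions

Claude

*Autonomous unpublished manuscript*

We study how far exact reformulations of distributionally robust chance-constrained programming (**DRCCP**) problems can be extended beyond bounded integer decisions. The model has linear side constraints and one chance constraint with a random technology vector. Its risk level is $\epsilon$, and its ambiguity set is an $l_1$-Wasserstein ball around $N$ samples. For compact convex semialgebraic supports and unbounded integer decisions, we prove that feasibility is decidable if and only if $\epsilon N\le 1$. In particular, two samples suffice for undecidability. When the support is the unit cube and $(1-\epsilon)N$ exceeds an absolute constant, feasibility is undecidable for $\epsilon N>1$ with mixed-integer decisions, and for $\epsilon N>5$ with pure integer decisions. In these cases there is no computable bound on the decisions, and no exact mixed-integer linear or conic reformulation with rational data. An algorithm for the pure integer problem on the cube at any value $\epsilon N>1$ would make Roth's theorem effective.

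*Key words*: Distributionally Robust Optimization, Chance-Constrained Programming, Wasserstein Metric, Integer Programming, Undecidability

---

## 1. Introduction

### 1.1. Problem Setting

Ji and Lejeune (2020) develop mixed-integer formulations for the problem

$$\textbf{DRCCP:}\quad \min_{x\in\mathcal X}\ g(x)\quad\text{s.t.}\quad \sup_{\mathbb P\in\mathcal D}\ \mathbb P\{\xi:\ \xi^Tx<b\}\le\epsilon . \tag{1}$$

The ambiguity set $\mathcal D$ consists of the distributions on a support $\Omega\subseteq\mathbb R^M$ within 1-Wasserstein distance $\theta>0$ of the empirical distribution of $\xi_1^0,\dots,\xi_N^0\in\Omega$. Transport cost is measured in the $l_1$ norm, and $\epsilon\in(0,1)$. They distinguish two types of uncertainty:

1. *Uncertain probabilities*: $\Omega$ is the set of samples.
2. *Continuum of realizations*: $\Omega$ is a bounded convex set, specialized to a polytope in their formulations.

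They also treat a random right-hand side, for which the violation event is $\{a^Tx<\xi\}$.

For a random technology vector and a continuum of realizations, their formulations are outer approximations. Their Lemma 3 states that these become exact when the decisions are *bounded integers*, since such variables can be expanded into binaries.

In integer linear programming, boundedness is a harmless assumption: a feasible system has a solution whose size can be bounded in advance. We ask whether it is equally harmless in (1), and show that it is not.

Throughout, all data are rational. The set $\mathcal X$ is given by linear constraints and by integrality restrictions on some or all variables. We call a set *semialgebraic* if it is given by a first-order formula over the reals with rational coefficients.

### 1.2. Literature Review

For $\Omega=\mathbb R^M$ and bounded $\mathcal X$, Xie (2018) and Chen et al. (2018) give exact mixed-integer conic reformulations of (1). Ho-Nguyen et al. (2020) strengthen these formulations. Our Lemma 1 is the distance characterization of Chen et al., stated for a general support.

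The relaxations of Ji and Lejeune (2020, Theorems 8 and 9) set the multipliers of the support constraints to zero. The support is essential in our instances, so we argue directly from (1). With bounded integer decisions the feasible set is finite, and an exact mixed-integer linear description exists in any case.

Our lower bounds rest on the negative solution of Hilbert's tenth problem (Matiyasevich 1993). Jeroslow (1973) deduced from it that integer programming with quadratic constraints is undecidable. Poss et al. (2026) reduce quadratic integer programming to certain robust integer linear programs. In contrast, integer programming over convex semialgebraic sets is decidable (Khachiyan and Porkolab 2000). We know of no earlier undecidability result for Wasserstein chance constraints.

Reductions from quadratic integer programming need many independent products. These are not directly available when $\epsilon N$ is just above one. The feasible set is then a finite union of families of convex sets, each indexed by a *single* real parameter.

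Related questions have been studied in logic. Bogart et al. (2017) show that linear integer arithmetic with one *integer* parameter behaves in an eventually periodic way. Hieronymi et al. (2021) obtain undecidability for a fixed irrational multiplier by using alternating quantifiers. Our reduction needs no alternation. It forces the parameter to be an algebraic number of high degree, whose minimal polynomial stores all the unknowns.

### 1.3. Contributions, Structure, and Notations

The table summarizes our results for an individual chance constraint with a random technology vector and a continuum of realizations. The undecidability entries for the cube require $(1-\epsilon)N$ to exceed an absolute constant.

| Support | Decisions | $\epsilon N\le1$ | $1<\epsilon N\le5$ | $\epsilon N>5$ |
|---|---|---|---|---|
| Compact, convex, semialgebraic | Integer | Decidable | Undecidable | Undecidable |
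| Unit cube | Mixed-integer | Decidable | Undecidable | Undecidable |
| Unit cube | Integer | Decidable | Open (see Proposition 2) | Undecidable |

Each undecidability result is proved in a stronger form. We say that an instance *represents* a set $\mathcal A\subseteq\mathbb Z_+$ if one fixed coordinate takes exactly the values in $\mathcal A$ on the feasible set. We show that every recursively enumerable set is represented. Undecidability therefore persists when the dimension, support, samples, radius and risk level are all fixed, and only one right-hand side in $\mathcal X$ varies.

Section 2 contains preliminaries. Sections 3 and 4 treat the decidable and undecidable cases. Section 5 covers joint chance constraints, and Section 6 concludes.

**Notation.** We write
$$\kappa=\epsilon N=k+\gamma,\qquad k=\lceil\kappa\rceil-1,\qquad \gamma\in(0,1].$$
For a polynomial $U$, the coefficient of $z^j$ is $[z^j]U$, and $\|U\|_1$ is the sum of the absolute values of its coefficients. A polynomial used as a decision variable stands for its vector of coefficients.

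## 2. Preliminaries on Wasserstein Ambiguity Sets and Diophantine Sets

Let $d_i(x)$ be the $l_1$ distance from $\xi_i^0$ to the *unsafe set* $\{\xi\in\Omega:\xi^Tx<b\}$. Put $d_i(x)=\infty$ if this set is empty. Define
$$S_\kappa(d)=\min\Big\{\sum_i\mu_id_i:\ \mu\in[0,1]^N,\ \sum_i\mu_i=\kappa\Big\}.$$
This is the sum of the $k$ smallest entries of $d$ plus $\gamma$ times the next one.

**LEMMA 1.** *(Distance Characterization; cf. Chen et al. 2018, Theorem 2) A decision $x$ satisfies the chance constraint in (1) if and only if $S_\kappa(d(x))\ge\theta N$.*

*Proof.* The claim is clear if the unsafe set is empty, so assume it is not.

Suppose that some $\mathbb P\in\mathcal D$ gives the unsafe set probability $\epsilon'>\epsilon$. Take a coupling of cost at most $\theta+\eta$, and let $m_i\le1/N$ be the mass it sends from sample $i$ to the unsafe set. The weights $\mu_i=Nm_i\epsilon/\epsilon'$ give $S_\kappa(d)\le N(\theta+\eta)\epsilon/\epsilon'$. Letting $\eta\downarrow0$ yields $S_\kappa(d)<\theta N$.

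Conversely, suppose that $S_\kappa(d)<\theta N$, and take optimal weights. Since $\kappa<N$, one weight can be increased slightly while keeping $\sum_i\mu_id_i<\theta N$. Move mass $\mu_i/N$ from each sample to an almost nearest unsafe point. The resulting distribution belongs to $\mathcal D$ and has violation probability greater than $\epsilon$. □

We use two published results.

- **(DPRM theorem; Matiyasevich 1993.)** For every recursively enumerable $\mathcal A\subseteq\mathbb Z_+$ there is an integer polynomial $\Phi$ such that $a\in\mathcal A$ if and only if $\Phi(a,u)=0$ for some nonnegative integer vector $u$.
- **(Khachiyan and Porkolab 2000.)** There is an algorithm that decides whether a given convex semialgebraic set contains an integer point.

The second result extends to mixed-integer points, because projecting out continuous variables preserves convexity and semialgebraicity.

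The next lemma combines the usual reduction to quadratic equations with Kronecker's device of packing numbers into a polynomial.

**LEMMA 2.** *(Encoding by One Square) Let $\mathcal A\subseteq\mathbb Z_+$ be recursively enumerable. There are an integer $m\ge3$ and a rational polyhedron $\Gamma$ of polynomial pairs $(U,V)$, with $\deg U\le m$ and $\deg V\le2m$, such that*
$$\mathcal A=\{[z^3]U:\ U\in\mathbb Z[z],\ (U,U^2)\in\Gamma\}.$$
*Whether $(U,U^2)\in\Gamma$ does not depend on $[z^0]U$ or $[z^1]U$.*

*Proof.* Start from the DPRM theorem. Introduce variables for intermediate sums and products, and use $2uu'=(u+u')^2-u^2-u'^2$. This gives a linear system in $u_1,\dots,u_n\ge0$ and $v_1,\dots,v_n$. Its integer solutions with $v_i=u_i^2$ for all $i$ have exactly the elements of $\mathcal A$ as values of $u_1$.

Put $m=3^n$. Let $\Gamma$ require that $U$ use only the exponents $0,1,3,9,\dots,3^n$, and that
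$$u_i=[z^{3^i}]U,\qquad v_i=[z^{2\cdot3^i}]V\qquad(i=1,\dots,n)$$
solve the linear system. The only way to write $2\cdot3^i$ as a sum of two allowed exponents is $3^i+3^i$. Hence $V=U^2$ gives $v_i=u_i^2$, whatever the two lowest coefficients of $U$ are. □

Put $\nu=2m+1$ and
$$E(z)=z^{2\nu}+4z^\nu U(z)+4V(z). \tag{2}$$
The coefficients of $E$ are affine in $(U,V)$. The following lemma enforces all the quadratic relations in $V=U^2$ through one real number. Its degree bound is the classical Eisenstein–Dumas argument.

**LEMMA 3.** *(A Multiple Root Forces a Square) Let $U,V\in\mathbb Z[z]$ have degrees at most $m$ and $2m$, respectively.*

*(a) If $V(0)$ is odd and $E$ has a multiple root, then $V=U^2$.*

*(b) Replace the two lowest terms of $U$ by $B(3-4z)$ with $B$ odd, and put $V=U^2$ and $P=z^\nu+2U$. Then $V(0)$ is odd and $E=P^2$. As $B\to\infty$, we have $P/B\to2(3-4z)$ coefficientwise. For large $B$, the polynomial $P$ has a unique root in $(0,1)$, and this root tends to $3/4$.*

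*Proof.* (a) Let $t$ be a multiple root. Let $v$ extend the 2-adic valuation to $\mathbb Q(t)$, with $v(2)=1$. Since $E$ is monic and integral, $v(t)\ge0$. The equation
$$t^{2\nu}=-4\big(t^\nu U(t)+V(t)\big)$$
then gives $v(t)>0$. As $V(0)$ is odd, the bracket has valuation zero, so $v(t)=1/\nu$. The ramification index is therefore at least $\nu$, and so is $[\mathbb Q(t):\mathbb Q]$.

Let $f$ be the minimal polynomial of $t$. It has simple roots, so $f^2$ divides $E$. Comparing degrees gives $E=f^2$ with $f=z^\nu+R$ and $\deg R<\nu$. Thus
$$z^\nu(2R-4U)=4V-R^2 .$$
If $\deg R>m$, the left side has degree $\nu+\deg R$, while the right side has the smaller degree $2\deg R$. Hence $\deg R\le m$. The right side then has degree less than $\nu$, so both sides vanish. This gives $R=2U$ and $V=U^2$.

(b) We have $V(0)=9B^2$. The identity $E=P^2$ and the limit are immediate. For large $B$, the polynomial $P$ is strictly decreasing on $[0,1]$ and changes sign there. □

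## 3. Wasserstein DRCCP – Decidable Cases

We first identify cases in which bounds on the decisions are not needed. Let $\mathcal Z$ denote the set of real vectors that satisfy the chance constraint.

**THEOREM 1.** *(Decidability without Bounds) Feasibility of DRCCP is decidable in each of the following cases:*

*(a) uncertain probabilities;*

*(b) $\Omega=\mathbb R^M$;*

*(c) a random right-hand side with a semialgebraic support;*

*(d) a semialgebraic support and $\epsilon N\le1$.*

*Proof.* By the Khachiyan–Porkolab theorem, it suffices to compute a finite family of convex semialgebraic sets whose union is $\mathcal Z$.

(a) The worst-case probability of a set $J$ of samples is the value of a linear program, and it is monotone in $J$. For each $J$ with value at most $\epsilon$, take the polyhedron of decisions that satisfy all samples outside $J$.

(b) For $x\ne0$ we have $d_i(x)=(x^T\xi_i^0-b)^+/\|x\|_\infty$. After multiplication by $\|x\|_\infty$, the condition in Lemma 1 is piecewise linear. The point $x=0$ is checked separately. Thus $\mathcal Z$ is a Boolean combination of rational linear inequalities.

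(c) Feasibility depends only on $a^Tx$ and is preserved when $a^Tx$ increases. Hence $\mathcal Z$ is convex. It is semialgebraic by Lemma 1, whose proof applies to any Borel unsafe set.

(d) Here $S_\kappa(d)=\kappa\min_id_i$. Thus $x\in\mathcal Z$ if and only if $\xi^Tx\ge b$ for every $\xi\in\Omega$ at distance less than $\theta/\epsilon$ from some sample. This defines a convex semialgebraic set. □

Any tolerance in the radius also restores decidability. The lower bounds of Section 4 therefore concern exact solution.

**PROPOSITION 1.** *(Tolerance in the Radius) Let the support be semialgebraic and let $0<\theta'<\theta$ be rational. There is an algorithm that correctly reports either feasibility at radius $\theta'$ or infeasibility at radius $\theta$.*

*Proof.* Put $\eta=(\theta-\theta')/\epsilon$, and let $R$ be a multiple of $\eta$ with $\gamma R\ge\theta N$. Consider the convex semialgebraic sets $\{x:d(x)\ge r\}$ for all $r\in\{0,\eta,\dots,R\}^N$ with $S_\kappa(r)\ge\theta'N$. All their points satisfy the chance constraint at radius $\theta'$.

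If $S_\kappa(d(x))\ge\theta N$, truncating the distances at $R$ preserves this inequality. Rounding them down to the grid then loses at most $\kappa\eta=(\theta-\theta')N$. So $x$ belongs to one of the sets. It remains to test each set for a point of $\mathcal X$. □

## 4. Wasserstein DRCCP – Undecidable Cases

We now take a random technology vector, a continuum of realizations, and $\epsilon N>1$. Thus $1\le k<N$. All instances have $b=0$.

### 4.1. Convex Support

The support below is spanned by three curves, two of which leave the same sample. If $\xi^Tx$ crosses zero on these two curves at the same distance but with different slopes, a mixture of their points becomes unsafe at a smaller distance. The chance constraint can therefore force a multiple root.

**THEOREM 2.** *(Sharp Threshold for Integer Decisions) Fix $N\ge2$ and a rational $\epsilon\in(1/N,1)$. Every recursively enumerable set $\mathcal A\subseteq\mathbb Z_+$ is represented by an instance with these $N$ and $\epsilon$, with integer decisions only, two distinct sample values, and a compact convex semialgebraic support.*

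*Proof.* **Step 1. Support and samples.** Take $m$ and $\Gamma$ from Lemma 2. Put $J=2\nu+1$ and $\rho=\gamma/k\le1$. For $s\in[0,1]$, let
$$c(s)=(s-s^2,\ s^2-s^3,\ \dots,\ s^{J-1}-s^J,\ s^J).$$
Its entries are nonnegative and sum to $s$. Since $s^j=\sum_{i\ge j}c_i(s)$, every integer polynomial of degree at most $J$ without a constant term is an integer combination of these entries.

In $\mathbb R^2\times(\mathbb R^J)^3$, define
$$C_0(s)=\big(1,0;\ \rho\,c(1-s),\,0,\,0\big),$$
$$C_+(s)=\big(0,1;\ 0,\,c(s),\,0\big),\qquad C_-(s)=\big(0,1;\ 0,\,0,\,c(s)\big).$$
Let $\Omega$ be the convex hull of these three curves. It is compact, and it is semialgebraic by Carathéodory's theorem.

Take $k$ samples equal to $\zeta_0=C_0(1)$ and $N-k$ samples equal to $\zeta_1=C_\pm(0)$. Set $\theta=\gamma/N$. Write $d_0$ and $d_1$ for the distances from $\zeta_0$ and $\zeta_1$ to the unsafe set.

The set $\Omega$ lies in the unit cube, and $\zeta_0,\zeta_1$ are vertices of that cube. Hence $\|\xi-\zeta_0\|_1$ and $\|\xi-\zeta_1\|_1$ are affine functions on $\Omega$. We have
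$$\|C_0(s)-\zeta_0\|_1=\rho(1-s),\qquad \|C_\pm(s)-\zeta_1\|_1=s .$$
The distances from $\zeta_0$ to $C_\pm(s)$, and from $\zeta_1$ to $C_0(s)$, are at least $2$.

**Step 2. Decisions.** Use integer polynomials $U,V,D$ with $\deg D\le\nu$, and an integer $o$, subject to
$$(U,V)\in\Gamma,\qquad V(0)=2o+1,\qquad D(0)\ge1,\qquad D(1)\le-1. \tag{3}$$
With $E$ as in (2), define
$$H_0(s)=-(1+s)D(s),\qquad H_\pm(s)=(2-s)D(s)\pm sE(s).$$
These polynomials have degree at most $J$, and $H_+(0)=H_-(0)$.

Let $\rho_1$ be the numerator of $\rho$. By Step 1, there is a vector $x$, affine in $(U,V,D)$ with integer coefficients, such that
$$x^TC_0(s)=\rho_1H_0(s),\qquad x^TC_\pm(s)=\rho_1H_\pm(s).$$
The decision vector is $(x,U,V,D,o)$. The set $\mathcal X$ consists of its integer values that satisfy (3) and the linear equations defining $x$. We append zero coordinates to $\xi$ for $(U,V,D,o)$.

**Step 3. Every feasible point has $[z^3]U\in\mathcal A$.** Let $t=\sup\{s\in[0,1]:D(s)>0\}$. By (3), we have $0<t<1$ and $D(t)=0$. The polynomial $H_0$ is negative at points arbitrarily close to $t$, so $d_0\le\rho(1-t)$. Lemma 1 gives
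$$\gamma\le S_\kappa(d)\le kd_0+\gamma d_1\le\gamma(1-t)+\gamma d_1 .$$
Thus $d_1\ge t$, and so $H_\pm\ge0$ on $[0,t)$. Since $H_\pm(t)=\pm tE(t)$, continuity yields $E(t)=0$.

Suppose that $E'(t)>0$. For small $h>0$, let $\xi\in\Omega$ be the midpoint of $C_+(t-h)$ and $C_-(t+h-h^2)$. Its distance from $\zeta_1$ is $t-h^2/2<t$, while
$$\xi^Tx/\rho_1=-h\,tE'(t)+O(h^2)<0 .$$
This contradicts $d_1\ge t$. If $E'(t)<0$, exchange the two curves. Hence $t$ is a multiple root of $E$. Lemma 3(a) gives $V=U^2$, and Lemma 2 gives $[z^3]U\in\mathcal A$.

**Step 4. Every $a\in\mathcal A$ occurs.** Choose an integer polynomial $U$ with $(U,U^2)\in\Gamma$ and $[z^3]U=a$. Modify it as in Lemma 3(b), and set $D=B^2P$. For large odd $B$, the constraints (3) hold. Let $t$ be the root of $P$ in $(0,1)$.

As $B\to\infty$, we have $t\to3/4$ and, coefficientwise,
$$H_\pm/B^3\to2(2-s)(3-4s),\qquad H_0/B^3\to2(1+s)(4s-3).$$
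Both limits have second derivative $16$. Their minima on $[0,1]$ are $-2$ and $-6$, respectively.

Since $E=P^2$, the polynomials $H_+$ and $H_-$ vanish at $t$ with a common slope $-\lambda_1$, where $\lambda_1/B^3\to10$. The polynomial $H_0$ vanishes at $t$ with slope $\lambda_0$, where $\lambda_0/B^3\to14$. We claim that, for large $B$ and all $\xi\in\Omega$,
$$\xi^Tx/\rho_1\ \ge\ \lambda_1\big(t-\|\xi-\zeta_1\|_1\big), \tag{4a}$$
$$\xi^Tx/\rho_1\ \ge\ \lambda_0\big(1-t-\|\xi-\zeta_0\|_1/\rho\big). \tag{4b}$$
Both sides of each inequality are affine on $\Omega$, so it suffices to check the three curves.

- On $C_\pm$, (4a) is the tangent inequality for the convex function $H_\pm$. On $C_0$, (4b) is the tangent inequality for $H_0$.
- On $C_0$, the right side of (4a) is at most $-\lambda_1=-(10+o(1))B^3$. The left side is at least $-(6+o(1))B^3$.
- On $C_\pm$, the right side of (4b) is at most $-\lambda_0=-(14+o(1))B^3$. The left side is at least $-(2+o(1))B^3$.

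This proves (4), which implies $d_1\ge t$ and $d_0\ge\rho(1-t)$. Since $\rho(1-t)\le t$, we obtain
$$S_\kappa(d)\ge k\rho(1-t)+\gamma t=\gamma=\theta N .$$
The decision is feasible by Lemma 1. □

There are recursively enumerable sets that are not decidable. Theorems 1(d) and 2 therefore settle every pair $(N,\epsilon)$ for this class of supports.

### 4.2. Box Support

We next take $\Omega=[0,1]^M$. We first show that the chance constraint can compare ratios of affine functions. Variables of unrestricted sign are tacitly written as differences of nonnegative variables.

**LEMMA 4.** *(Ratios as Distances) Let $\mathcal Y\subseteq\mathbb R^n_+$ be given by rational linear constraints and integrality restrictions, and let $W$ be one of its coordinates. Let $1\le T\le N-k$, and let $n_l,a_l$ $(l=1,\dots,k+T)$ be affine functions with integer coefficients. Suppose that, for a given integer $K$,*
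$$1\le W\le a_l\le KW,\qquad |n_l|\le KW\qquad\text{on }\mathcal Y .$$
*Then one can construct an instance on the unit cube, with the given $N$ and $\epsilon$, whose feasible set projects onto the set of $y\in\mathcal Y$ satisfying*
$$\sum_{l\le k}\frac{n_l}{a_l}+\gamma\max_{l>k}\frac{n_l}{a_l}\le0. \tag{5}$$
*If all variables of $\mathcal Y$ are integer, so are all decisions.*

*Proof.* Put $\Lambda=6K^2$. Let $\sigma_l=3K+1$ for $l\le k$, and $\sigma_l=K+1$ for $l>k$. The decision vector consists of $y\in\mathcal Y$ and the coordinates
$$x_0=-\Lambda W,\qquad p_l=\Lambda a_l,\qquad q_l=\Lambda W-(n_l+\sigma_la_l).$$
Since $W\le n_l+\sigma_la_l\le5K^2W$, we have $0<q_l<\Lambda W\le p_l$.

Let $\zeta_l$ have ones in the coordinates of $x_0,p_l,q_l$ and zeros elsewhere. Use $\zeta_1,\dots,\zeta_{k+T}$ as samples, repeating the last one to reach $N$ samples. Then
$$\zeta_l^Tx=p_l-(n_l+\sigma_la_l)\in(0,p_l).$$
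Starting from $\zeta_l$ and staying in the cube, one can decrease $\xi^Tx$ only by lowering the coordinate of $p_l$ or that of $q_l$. The first has the larger rate and suffices to reach the unsafe set. Hence
$$d_l=\frac{\zeta_l^Tx}{p_l}=1-\frac{n_l/a_l+\sigma_l}{\Lambda}.$$
As $|n_l/a_l|\le K$, the first $k$ distances are the smallest. Define $\theta$ by
$$\theta N=\kappa-\frac{k(3K+1)+\gamma(K+1)}{\Lambda}>0 .$$
Then $S_\kappa(d)\ge\theta N$ is exactly (5), and Lemma 1 applies. □

Consider now a *one-parameter system*
$$\alpha_l(y)\le t\,\beta_l(y)\quad(l=1,\dots,T),\qquad t\in[0,1]. \tag{6}$$
Here $\alpha_l,\beta_l$ are affine with integer coefficients, and $\alpha_1=\beta_1=0$. Equations are written as pairs of inequalities. Introduce variables $W,W'$ with
$$W\ge1,\qquad0\le W'\le W,\qquad|\alpha_l|\le2W,\qquad|\beta_l|\le2W. \tag{7}$$
For $t=W'/W$, we have
$$\Delta:=\max_l\frac{3W'+\alpha_l}{3W+\beta_l}-\frac{W'}W=\max_l\frac{\alpha_l-t\beta_l}{3W+\beta_l}\ \ge0. \tag{8}$$
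Thus $\Delta=0$ if and only if (6) holds at $t=W'/W$.

The inequality $\gamma\Delta\le0$ has the form (5). Its first ratio is $-\gamma W'/W$, with the denominator of $\gamma$ cleared, and its next $k-1$ ratios are $0/W$. The bounds (7) provide a constant $K$. Lemma 4 therefore realizes (6), with $t$ real if $W$ and $W'$ are continuous, and with $t$ rational if they are integer.

A rational parameter cannot be the multiple root in Lemma 3(a). For integer decisions, we use five ratios to enforce one additional quadratic equation.

**LEMMA 5.** *(Five Ratios) Let $W>0$ and $0\le Y<2Z$. Then*
$$G=\frac{2Z-Y}{W}+\frac{2(Y+W)}{W+Z}+\frac{2(W+Z)}{Y+W}-\frac{Y+2W}{W+2Z}-\frac{4(W+2Z)}{Y+2W}$$
*is nonnegative, and it vanishes if and only if $YZ=W^2$.*

*Proof.* Put $\delta=YZ-W^2$ and $r_j=(Y+jW)/(W+jZ)$ for $j=1,2$. Then
$$\frac YW-r_j=\frac{j\delta}{W(W+jZ)},\qquad\frac ZW-\frac1{r_j}=\frac{\delta}{W(Y+jW)} .$$
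It follows that
$$\begin{aligned}G&=\Big(2r_1-r_2-\frac YW\Big)+\Big(\frac2{r_1}-\frac4{r_2}+\frac{2Z}W\Big)\\&=\frac{-2\delta Z}{W(W+Z)(W+2Z)}+\frac{2\delta Y}{W(Y+W)(Y+2W)}\\&=\frac{2\delta^2(2Z-Y)}{W(W+Z)(W+2Z)(Y+W)(Y+2W)}.\qquad\square\end{aligned}$$

**THEOREM 3.** *(Box Support) For every recursively enumerable $\mathcal A\subseteq\mathbb Z_+$ there is an integer $T$ with the following property. If $(1-\epsilon)N\ge T$, then $\mathcal A$ is represented by an instance on the unit cube with the given $N$ and $\epsilon$,*

*(a) with mixed-integer decisions, if $\epsilon N>1$;*

*(b) with integer decisions only, if $\epsilon N>5$.*

*Proof.* In each part we construct a system (6) whose number of rows depends only on $\mathcal A$. Let $T$ be the larger of the two numbers. Then $N-k>(1-\epsilon)N\ge T$, as Lemma 4 requires.

(a) Take integer variables $(U,V)\in\Gamma$ and $o$, with $V(0)=2o+1$. For a polynomial $F=\sum_{j\le J}F_jz^j$, Horner's rule expresses $F(t)=0$ as
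$$h_J=F_J,\qquad h_j-F_j=t\,h_{j+1}\quad(0\le j<J),\qquad h_0=0,$$
with continuous variables $h_j$. Apply this to $F=E$ and to $F=E'$, and realize the resulting system through (7), (8) and Lemma 4, with $W$ and $W'$ continuous. Since $W$ can be arbitrarily large, (7) excludes no solution.

An integer pair $(U,V)\in\Gamma$ with $V(0)$ odd therefore extends to a feasible decision if and only if $E$ has a multiple root in $[0,1]$. By Lemmas 2 and 3, the feasible values of $[z^3]U$ are exactly the elements of $\mathcal A$.

(b) Take integer variables $(U,V)\in\Gamma$ and $B$, with the polyhedral constraint
$$B\ge1+\|U\|_1+\|V\|_1. \tag{9}$$
Include the equation $1=tB$ in (6). The polynomials
$$F_Z=z^{2\nu},\qquad F_W=z^{2\nu}+z^\nu U(z^2),\qquad F_Y=z^{2\nu}+2z^\nu U(z^2)+V(z^2)$$
are monic of degree $2\nu$, and their coefficients are affine in $(U,V)$. As $t=1/B$, Horner's rule at $B$ consists of equations $h_{j+1}=t(h_j-F_j)$ in integer variables. Use it to impose
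$$Z=F_Z(B),\qquad W=F_W(B),\qquad Y=F_Y(B).$$
Use this same $W$ in (7), with $W'$ integer. Add the constraints $0\le Y\le2Z-1$ and $Z\le2W$.

Finally, impose $G+\gamma\Delta\le0$. The term $-\gamma W'/W$ combines with the first ratio of $G$, so only five ratios lie outside the maximum. Since $\epsilon N>5$ gives $k\ge5$, padding with ratios $0/W$ puts the inequality in the form (5). The linear constraints provide a constant $K$, so Lemma 4 applies.

At a feasible point, $G=\Delta=0$, because both are nonnegative. Hence all the equations hold, and
$$0=YZ-W^2=B^{2\nu}\big(V(B^2)-U(B^2)^2\big).$$
By (9), all coefficients of $V-U^2$ have absolute value less than $B^2$. If this polynomial were nonzero, its root $B^2$ would divide its lowest nonzero coefficient, which is impossible. Thus $V=U^2$, and $[z^3]U\in\mathcal A$.

Conversely, fix an integer polynomial $U$ with $(U,U^2)\in\Gamma$. Put $V=U^2$ and let $B\to\infty$. Each of $W,Y,Z$ is $(1+o(1))B^{2\nu}$, and all values in the Horner equations have absolute value at most $(1+o(1))B^{2\nu}$. The number $W'=W/B$ is an integer. For large $B$, all linear constraints hold and $G=\Delta=0$. □

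### 4.3. Integer Decisions on the Cube with Small Risk Levels

We do not settle the pure integer problem on the cube for $1<\epsilon N\le5$. We show instead that an algorithm for it would have a strong consequence in number theory.

Roth (1955) proved that, for every irrational algebraic number $\omega$ and every $\mu>2$, only finitely many fractions satisfy
$$|\omega-p/q|<q^{-\mu}. \tag{10}$$
His proof gives no bound on their denominators. To our knowledge, no general algorithm for such a bound is known.

**PROPOSITION 2.** *(Reduction from Effective Diophantine Approximation) Fix a rational $\kappa>1$. Suppose that feasibility is decidable for the class of all pure integer instances on unit cubes with $\epsilon N=\kappa$. Then there is an algorithm that, given an irrational algebraic $\omega\in(0,1)$ and a rational $\mu>2$, bounds the denominators of all reduced fractions $p/q\in[0,1]$ satisfying (10).*

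*Proof.* Let $f=\sum_{j\le e}f_jz^j$ be an irreducible integer polynomial of degree $e\ge2$ with root $\omega$. Put $L=\|f'\|_1$ and $C=2L+e$, and write $\mu=r/s$ with positive integers $r,s$.

For an integer $n$, consider Horner's rule with rounding:
$$h_e=f_en,\qquad|h_j-f_jn-th_{j+1}|\le1\quad(0\le j<e).$$
For every $t\in[0,1]$ this system has an integer solution, and every solution satisfies $|h_0-nf(t)|\le e$. Denote its output $h_0$ by $\tilde f(n)$.

For a positive integer $Q$, form the following system in integer variables:
$$g_0\ge1,\qquad g_{j+1}=tg_j\quad(0\le j<r),$$
$$n_0=1,\qquad n_{j+1}\ge1,\qquad|\tilde f(n_{j+1})|\le Cn_j\quad(0\le j<s),$$
$$n_s\ge g_0,\qquad n_1\ge Q.$$
It consists of linear constraints and rows of the form (6). By (8) and Lemma 4, with $N$ large and $\epsilon=\kappa/N$, the assumed algorithm decides whether it has a solution with rational $t\in[0,1]$.

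Suppose that $t=p/q$ satisfies (10) and $q\ge Q$. Then $|f(t)|\le Lq^{-\mu}$. The values $g_j=p^jq^{r-j}$ and $n_j=\lceil q^\mu\rceil^j$ solve the system.

Conversely, consider any solution, with $t=p/q$ in lowest terms. Then $q^r$ divides $g_0$, and $n_{j+1}|f(t)|\le(C+e)n_j$ for all $j$. Hence
$$0<|f(t)|\le(C+e)\min\{q^{-\mu},\,1/Q\}.$$
The roots of $f$ are simple and irrational. Roth's theorem, applied with an exponent between $2$ and $\mu$, shows that only finitely many $t$ satisfy the first bound. The second bound excludes all of them when $Q$ is large.

Test $Q=1,2,\dots$ until the system is infeasible. This search terminates, and the final value of $Q$ is the required bound. □

### 4.4. Consequences for Exact Reformulations

**COROLLARY 1.** *(Necessity of Bounded Decisions) In each setting of Theorems 2 and 3, there is a fixed instance, with a distinguished coordinate $x_1$, that has the following properties.*

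*(a) No algorithm decides, given $a\in\mathbb Z_+$, whether some feasible point has $x_1=a$.*

*(b) No computable function of $a$ bounds the integer coordinates of some such point whenever one exists.*

*(c) The feasible set is not a projection of the mixed-integer points of a convex semialgebraic set. In particular, it has no exact mixed-integer linear, second-order cone or semidefinite formulation with rational data, even with unbounded integer variables.*

*Proof.* Fix a recursively enumerable set $\mathcal A$ that is not decidable. This makes $T$ an absolute constant, and it proves (a). A bound as in (b) would leave finitely many integer assignments. Each could be tested by Lemma 1 and quantifier elimination over the reals, contradicting (a). A formulation as in (c) would decide $\mathcal A$ by the Khachiyan–Porkolab theorem. □

## 5. Extension to Joint Chance Constraints

Consider the joint constraint
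$$\sup_{\mathbb P\in\mathcal D}\ \mathbb P\{\xi:\ \xi_\tau^Tx<b_\tau\text{ for some row }\tau\}\le\epsilon, \tag{11}$$
in which all rows share the decision vector, as in the multidimensional knapsack model of Ji and Lejeune (2020). Here the condition on $(1-\epsilon)N$ in Theorem 3 can be removed.

**THEOREM 4.** *(Joint Constraints with Box Support) Fix $N$ and a rational $\epsilon\in(0,1)$, and let the support in (11) be the unit cube. With mixed-integer decisions, feasibility is decidable if and only if $\epsilon N\le1$. With pure integer decisions, it is undecidable if $\epsilon N>5$.*

*Proof.* Lemma 1 applies to the unsafe set of (11). For $\epsilon N\le1$, the proof of Theorem 1(d) applies with all rows imposed.

Let $\epsilon N>1$. On the cube, the distance from a sample to the unsafe set is the minimum of its distances in the individual rows. Modify the construction of Lemma 4 by using $T$ rows, all with $b_\tau=0$. For $l\le k$, let every row of sample $l$ equal $\zeta_l$. Let each of the other $N-k\ge1$ samples have the rows $\zeta_{k+1},\dots,\zeta_{k+T}$.

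The formula for $S_\kappa(d)$ is unchanged. Hence Lemma 4 holds without the condition $T\le N-k$, and the proof of Theorem 3 applies. □

## 6. Conclusion

The boundedness assumption in the exactness statement of Ji and Lejeune (2020) cannot be removed by a better rational conic formulation or by a computable bound on the decisions. The obstruction appears with a random technology vector and a bounded continuum of realizations, even on the unit cube. It does not appear with uncertain probabilities, with an individual random right-hand side, or with support $\mathbb R^M$.

The threshold $\epsilon N=1$ is exact for integer decisions on compact convex semialgebraic supports. It is also exact for mixed-integer decisions on the cube, given enough samples or a joint constraint. Our instances use general linear side constraints and a large fixed dimension, and by Proposition 1 they depend on the exact value of the radius. The pure integer problem on the cube remains open for $1<\epsilon N\le5$.

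## References

Bogart T, Goodrick J, Woods K (2017) Parametric Presburger arithmetic: Logic, combinatorics, and quasi-polynomial behavior. *Discrete Analysis* 2017:4.

Chen Z, Kuhn D, Wiesemann W (2018) Data-driven chance constrained programs over Wasserstein balls. arXiv:1809.00210.

Hieronymi P, Nguyen D, Pak I (2021) Presburger arithmetic with algebraic scalar multiplications. *Logical Methods in Computer Science* 17(3).

Ho-Nguyen N, Kılınç-Karzan F, Küçükyavuz S, Lee D (2020) Strong formulations for distributionally robust chance-constrained programs with left-hand side uncertainty under Wasserstein ambiguity. arXiv:2007.06750.

Jeroslow RG (1973) There cannot be any algorithm for integer programming with quadratic constraints. *Operations Research* 21(1):221–224.

Ji R, Lejeune MA (2020) Data-driven distributionally robust chance-constrained optimization with Wasserstein metric. Version of February 2020.

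Khachiyan L, Porkolab L (2000) Integer optimization on convex semialgebraic sets. *Discrete & Computational Geometry* 23(2):207–224.

Matiyasevich YV (1993) *Hilbert's Tenth Problem* (MIT Press).

Poss M, Kurtz J, Goerigk M, Henke D (2026) The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Roth KF (1955) Rational approximations to algebraic numbers. *Mathematika* 2(1):1–20.

Xie W (2018) On distributionally robust chance constrained programs with Wasserstein distance. arXiv:1806.07418.
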